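# If a fixed number k of subtour constraints suffice for a TSP instance, then 2^k − 1 that suffice are easy to find

Claude

*Autonomous unpublished manuscript*

**Abstract.** For many TSP instances, a handful of subtour elimination constraints (SECs) raise the value of the Dantzig-Fulkerson-Johnson integer program to the optimal tour length. Vercesi and Buchanan showed that the program is polynomial-time solvable for a constant number of *given* SECs. However, their search for these SECs is exponential in the number of subtours that it meets. We therefore ask: How many SECs does an efficient algorithm need in order to match the bound of the best $k$? For every fixed $k$, we show that $2^k-1$ are enough in polynomial time and that $3k^2$ are enough in quasi-polynomial time. Hence the optimal tour length can be computed in polynomial time on instances promised to need at most $k$ SECs. Unless P = NP, a polynomial-time algorithm needs at least $\lfloor 3k/2\rfloor$ SECs, even for metric instances supplied with an optimal tour. For $k=2$ the bounds meet: when two SECs suffice, three that suffice can be found in polynomial time, but finding two is NP-hard.

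**Key words:** Traveling Salesman Problem, Integer Programming, Cut Selection, Approximation Algorithms

## 1. Introduction

The model of Dantzig, Fulkerson, and Johnson (DFJ) for the Traveling Salesman Problem (TSP) has exponentially many constraints (Dantzig et al. 1954). Solvers work with a small selection of them, and much depends on choosing it well.

We begin with notation. Let $G=(V,E)$ be a complete graph with $n\ge 6$ vertices, $m$ edges, and nonnegative rational costs $c_e$. Write $c(F)$ for the total cost of an edge set $F$, and write $[k]=\{1,\dots,k\}$. For $S\subseteq V$, let $\delta(S)$ be the set of edges with exactly one end in $S$. Let $\mathcal P'(V)=\{S\subseteq V : 3\le |S|\le n-3\}$. For a family $\mathcal S\subseteq\mathcal P'(V)$, define

$$
\begin{aligned}
\mathrm{DFJ}(G,\mathcal S)=\min\ &\sum_{e\in E}c_ex_e\\
\text{s.t. }&\sum_{e\in\delta(\{v\})}x_e=2 &&\forall v\in V\\
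&\sum_{e\in\delta(S)}x_e\ge 2 &&\forall S\in\mathcal S\\
&x\in\{0,1\}^E .
\end{aligned}
$$

The inequalities are the subtour elimination constraints (SECs). The value $\mathrm{DFJ}(G,\mathcal S)$ is at most the optimal tour length $\mathrm{TSP}(G)$. We call $\mathcal S$ *sufficient* if the two are equal, and we let $k^*$ be the minimum size of a sufficient family.

Vercesi and Buchanan (2024) studied $k^*$ and found it to be small on many benchmarks. For example, it is four for the original DFJ instance. They also proved that $\mathrm{DFJ}(G,\mathcal S)$ is computable in polynomial time when $|\mathcal S|$ is constant.

This does not yet show that instances with small $k^*$ are easy, because the right SECs must first be found. For constant $k^*$ and given $\mathrm{TSP}(G)$, their search takes time $2^{bk^*}\operatorname{poly}(n)$, where $b$ is the largest number of subtours in a solution that it encounters. This bound is polynomial when $b=O(\log n)$. But $b$ can be $n/3$ even when $k^*=1$, as two groups of coincident points show. So the first issue is whether the condition on $b$ matters.

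**Question 1.** *If $k^*$ is constant, can a minimum sufficient family be found in polynomial time?*

It can when $k^*=1$. However, deciding whether $k^*\le k$ is NP-complete for every fixed $k\ge2$, even for metric instances given with an optimal tour (Theorem 1). The condition on $b$ thus cannot be dropped unless P = NP.

A solver has no need for a minimum family, though. Any small family with the same bound will do. Denote the best bound attainable with $k$ SECs by

$$\mathrm{DFJ}_k(G)=\max\{\mathrm{DFJ}(G,\mathcal S):\mathcal S\subseteq\mathcal P'(V),\ |\mathcal S|\le k\}.$$

Our main question, which to our knowledge is new, concerns the price of not knowing the best SECs.

**Question 2.** *How many SECs does an efficient algorithm need to reach the bound $\mathrm{DFJ}_k(G)$? Can this number be independent of $n$?*

It can. For every fixed $k\ge1$, we prove the following.

| Running time | Number of SECs | Result |
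|---|---|---|
| polynomial | $2^k-1$ are enough | Theorem 2 |
| $n^{O(\log n)}$ | $3k^2$ are enough | Theorem 3 |
| polynomial | $\lfloor 3k/2\rfloor$ are needed, unless P = NP | Corollary 1 |

Both algorithms are deterministic and work for arbitrary costs. They need neither a tour nor the value $\mathrm{TSP}(G)$. The exponents in their running times depend on $k$. In particular, for fixed $k$, the promise $k^*\le k$ alone makes $\mathrm{TSP}(G)$ computable in polynomial time.

**Outline.** Section 2 collects tools and earlier work. Sections 3 and 4 treat Questions 1 and 2, each giving hardness before algorithms. Section 5 lists open problems.

## 2. Background and Literature Review

### 2.1. 2-Factors

A *2-factor* is an edge set that meets every vertex exactly twice. An edge set $F$ *crosses* $S$ if $F\cap\delta(S)\neq\emptyset$, and otherwise it *avoids* $S$. It crosses a family if it crosses every member. A 2-factor has an even number of edges in every cut, so $\mathrm{DFJ}(G,\mathcal S)$ is the least cost of a 2-factor that crosses $\mathcal S$. Replacing a set by its complement does not change its SEC.

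For $A\subseteq E$, let $\mu(A,\mathcal S)$ be the least cost of a 2-factor that contains $A$ and crosses $\mathcal S$, or $\infty$ if there is none. Put $\mu(A)=\mu(A,\emptyset)$. Minimum-weight 2-factors can be found in strongly polynomial time (Edmonds 1965; Schrijver 2003, Ch. 30). Giving the edges of $A$ very negative costs thus yields $\mu(A)$. Trying one edge from each cut yields $\mu(A,\mathcal S)$ with at most $m^{|\mathcal S|}$ such computations. Vercesi and Buchanan (2024) give a faster branching scheme for $\mathrm{DFJ}(G,\mathcal S)$, but plain enumeration is enough here.

Write $F[X]$ for the edges of $F$ with both ends in $X$. If 2-factors $F$ and $F'$ both avoid $X$, then $F[X]\cup F'[V\setminus X]$ is again a 2-factor. We call this *splicing*. It is the property behind both algorithms of Section 4.

### 2.2. Choosing SECs

Pferschy and Staněk (2017) test heuristics for selecting SECs in the integer program. One of them uses the components of the graph of short edges. We also use components of threshold graphs, but we score an edge by the cheapest constrained 2-factor through it. Helsgaun (2000) scores edges in a similar way with 1-trees, for a different purpose.

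The closest work is that of Vercesi and Buchanan (2024). They characterize sufficient families by a covering condition and branch over all unions of subtours. They also show that simple one-SEC-at-a-time rules can add exponentially many SECs when $k^*=1$. We know of no earlier polynomial-time method that, for constant $k^*$ and unrestricted $b$, returns a sufficient family of size independent of $n$.

Dey and Molinaro (2018) survey the theory of cut selection in general. Finet and Drouin-Touchette (2026) show that separating comb inequalities is NP-hard. Our hardness is of another kind, since separating an SEC from a 2-factor is trivial.

Our reduction must rule out trivial cuts. This difficulty is familiar from surjective constraint satisfaction, and the reduction is in the spirit of the hardness proofs there (Martin and Paulusma 2015, Zhuk 2021, Chen 2024). Our quasi-polynomial algorithm borrows two ideas. One is to replace a mixed strategy by a logarithmic sample (Lipton and Young 1994, Lipton et al. 2003). The other is to list the solutions of a complete constraint system using the Sauer-Shelah lemma (Anand et al. 2025).

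## 3. Finding a Minimum Family of SECs

This section answers Question 1.

### 3.1. Negative Results

**THEOREM 1.** *For every fixed $k\ge2$, it is NP-hard to distinguish instances with $k^*=k$ from instances with $k^*=\lfloor 3k/2\rfloor$. This holds for metric instances with polynomially bounded integer costs, given together with an optimal tour. In particular, deciding whether $k^*\le k$ is NP-complete.*

We pass through an intermediate covering problem.

**3.1.1. Switch systems.** A *switch system* consists of a set $\Sigma$ of *sites* and a collection of *switches*. Each switch is a subset of $\Sigma$ with at least two sites, and it has a positive integer weight. The set $\Sigma$ is itself a switch, called the *full* switch, and it has the largest weight $\tau$. A set of switches is *light* if its total weight is less than $\tau$. We require that the switches in each light set be pairwise disjoint.

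A switch *cuts* $Y\subseteq\Sigma$ if it meets both $Y$ and $\Sigma\setminus Y$. A *blocker* is a family of nonempty proper subsets of $\Sigma$ such that, for every light set, some member of the family is cut by no switch of the light set. Let $\kappa$ be the minimum size of a blocker.

**LEMMA 1 (Switch systems as TSP instances).** *Given switch systems with minimum blocker sizes $\kappa_1,\dots,\kappa_t$, one can construct in polynomial time a metric TSP instance with $k^*=\kappa_1+\dots+\kappa_t$, together with an optimal tour. Its costs are integers no larger than twice the total weight of the full switches.*

*Proof.* Let system $j$ have site set $\Sigma_j$ and a full switch of weight $\tau_j$. Put $\tau=\sum_j\tau_j$. Identify one site from each system to form a common site $\rho$, and keep all other sites distinct.

For each switch $h$ and each site $s\in h$, create three vertices $u_{s,h}$, $v_{s,h}$, $z_{s,h}$. Join all vertices of site $s$ in a cycle of zero-cost edges, with each such triple consecutive and in this order. Call this cycle the *ring* of $s$, and call the edge $\{u_{s,h},v_{s,h}\}$ a *port* of $h$.

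For each switch $h=\{s_1,\dots,s_q\}$, add the edges $\{v_{s_i,h},u_{s_{i+1},h}\}$, with indices modulo $q$. Give one of them the weight of $h$ as its cost, and give the others cost zero. All remaining edges of the complete graph cost $\tau$.

A 2-factor of cost less than $\tau$ uses only ring edges and switch edges. It therefore contains both ring edges at each vertex $z_{s,h}$, and its other edges form a perfect matching of the $u$ and $v$ vertices. The edges available to this matching form vertex-disjoint even cycles, one for each switch. So each switch is either *off*, using its ports, or *on*, using its switch edges. Every choice of switches to turn on gives a 2-factor, whose cost is their total weight.

If the ports of $h$ lie on distinct cycles, then turning $h$ on merges these cycles into one. Since the systems share only $\rho$, we obtain the following fact.

(M) If the switches turned on within each system are pairwise disjoint, then each of them merges the rings of its sites, and no ring is split between cycles.

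Turning on just the $t$ full switches thus gives a tour of cost $\tau$.

Take a minimum blocker of each system, and complement members as needed so that none contains $\rho$. Replace each member by the union of the rings of its sites. This gives a family $\mathcal S\subseteq\mathcal P'(V)$ of size $\sum_j\kappa_j$. In a 2-factor of cost less than $\tau$, the switches turned on in some system $j$ form a light set. They leave some member of that system's blocker uncut, and the switches of other systems do not meet this member. So the 2-factor avoids a member of $\mathcal S$. This proves that $\mathrm{TSP}(G)=\tau$ and $k^*\le\sum_j\kappa_j$.

Conversely, let $\mathcal S$ be sufficient. Complement members so that all of them miss a fixed vertex of the ring of $\rho$. Take a light set in system $j$, and turn it on together with the full switches of all other systems. The resulting 2-factor costs less than $\tau$, so it avoids some $S\in\mathcal S$. By (M), $S$ is the union of the rings of a nonempty set $Y\subseteq\Sigma_j\setminus\{\rho\}$ that is cut by no switch of the light set. As the light set varies, these sets $Y$ form a blocker of system $j$. Different systems yield different members of $\mathcal S$, so $|\mathcal S|\ge\sum_j\kappa_j$.

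Finally, add $\tau$ to every cost. All 2-factors become more expensive by $n\tau$, so $k^*$ and the optimal tours are unchanged. The costs now lie in $[\tau,2\tau]$ and hence satisfy the triangle inequality. □

**3.1.2. The reduction.** An instance of NOT-ALL-EQUAL 3SAT consists of clauses with three literals on distinct variables. It is *satisfiable* if some truth assignment gives every clause both a true and a false literal. Deciding this is NP-complete (Schaefer 1978).

**LEMMA 2 (Two or three).** *From an instance of NOT-ALL-EQUAL 3SAT one can construct in polynomial time a switch system, with polynomially bounded weights, such that $\kappa=2$ if the instance is satisfiable and $\kappa=3$ otherwise.*

*Proof.* Let $L$ be the set of all variables and their negations. Put $\ell=|L|$, and write $\bar p$ for the negation of $p$. The sites are $\Sigma=L\times L$, where $(p,q)$ lies in row $p$ and column $q$. The full switch has weight $\ell+1$. Each column is a switch of weight 1. The following pairs of sites, called *links*, are switches of weight $\ell$:

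- (a) any two sites in the same row;
- (b) $\{(p,p),(q,\bar q)\}$, for all literals $p,q$ on different variables;
- (c) $\{(p,q),(\bar q,\bar s)\}$, for each clause $(p,q,s)$.

A light set is either a set of columns or a single link, so its switches are disjoint.

A blocker must leave some member $Y$ uncut by all columns, and then $Y$ is a union of columns. Some link of type (a) cuts $Y$, so $\kappa\ge2$. No link lies within a column. Hence a column, together with two singletons from that column, is a blocker, and $\kappa\le3$.

It follows that $\kappa=2$ exactly when there are nonempty proper subsets $X,Y$ of $\Sigma$ such that $Y$ is a union of columns and no link cuts both $X$ and $Y$.

Given a satisfying assignment, let $X$ be the union of the rows of true literals, and let $Y$ be the union of the columns of true literals. Links of type (a) do not cut $X$. A link of type (b) does not cut both sets, because $p$ has the same value as $q$ or as $\bar q$. A link of type (c) cuts both sets only if $p,q,s$ all have the same value. So $\kappa=2$.

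Conversely, suppose that $X$ and $Y$ exist. Let $\beta:L\to\{0,1\}$ indicate the columns of $Y$. This function is not constant. By (a), the sites $(p,q)$ and $(p,q')$ are on the same side of $X$ whenever $\beta(q)\ne\beta(q')$. These pairs connect the whole row, so $X$ is a union of rows. Let $\alpha:L\to\{0,1\}$ indicate these rows. It is not constant either. By (b), all literals $p,q$ on different variables satisfy

$$\alpha(p)=\alpha(q)\quad\text{or}\quad\beta(p)=\beta(\bar q).\tag{1}$$

Replacing $q$ by $\bar q$ shows that this condition is symmetric in $\alpha$ and $\beta$.

We claim that $\alpha(\bar p)\ne\alpha(p)$ for every $p$. Suppose instead that both literals of some variable have the same $\alpha$-value $\varepsilon$. Call a variable *flat* if both of its literals have $\alpha$-value $\varepsilon$. Since $\alpha$ is not constant, some variable is not flat. Take any flat variable, with literals $p,\bar p$, and any variable that is not flat, with a literal $q$ such that $\alpha(q)\ne\varepsilon$. Applying (1) to the pairs $(p,q)$, $(\bar p,q)$, and $(q,p)$ gives

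$$\beta(p)=\beta(\bar q)=\beta(\bar p)=\beta(q).$$

This holds for every such pair of variables, so $\beta$ is constant, a contradiction.

Thus $\alpha$ is a truth assignment, and by symmetry so is $\beta$. The symmetric form of (1) now shows that $\beta(q)\ne\beta(s)$ implies $\alpha(q)\ne\alpha(s)$ for literals on different variables. For a clause $(p,q,s)$, its link of type (c) gives $\alpha(p)\ne\alpha(q)$ or $\beta(q)\ne\beta(s)$. In either case $\alpha$ is not constant on the clause. So $\alpha$ is satisfying. □

*Proof of Theorem 1.* Apply Lemma 1 to $\lfloor k/2\rfloor$ copies of the system from Lemma 2. If $k$ is odd, also include a system with two sites and only the full switch, of weight 1, which has $\kappa=1$. Then $k^*=k$ if the formula is satisfiable, and $k^*=\lfloor3k/2\rfloor$ otherwise.

For membership in NP, a certificate consists of a family $\mathcal S$ of at most $k$ sets and a tour of cost $\mathrm{DFJ}(G,\mathcal S)$. By Section 2.1, it can be checked in polynomial time. □

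### 3.2. Positive Results

The case of one SEC is easy, and it suggests how to proceed in general.

**PROPOSITION 1.** *Given $\mathrm{TSP}(G)$, one can decide in polynomial time whether $k^*\le1$ and, if so, find a minimum sufficient family.*

*Proof.* Let $H=\{e\in E:\mu(\{e\})<\mathrm{TSP}(G)\}$. This is the union of all 2-factors that are cheaper than an optimal tour. If $H$ is empty, then $k^*=0$. Otherwise every component of $(V,H)$ has at least three vertices, and $\{S\}$ is sufficient exactly when $H$ avoids $S$. So $k^*=1$ if and only if $(V,H)$ is disconnected, in which case any component can serve as $S$. □

## 4. Matching the Best k SECs

This section answers Question 2.

### 4.1. Negative Results

**COROLLARY 1.** *Fix $k\ge1$. Unless P = NP, no polynomial-time algorithm finds a sufficient family of fewer than $\lfloor3k/2\rfloor$ sets for every metric instance with $k^*=k$, even when an optimal tour is supplied.*

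*Proof.* The case $k=1$ is trivial. For $k\ge2$, run the algorithm up to its time bound on an instance from Theorem 1. Then check whether it has returned a sufficient family of fewer than $\lfloor3k/2\rfloor$ sets. This takes polynomial time and distinguishes the two cases. □

### 4.2. Positive Results

We describe both algorithms in terms of *guesses*, which are implemented by trying every possibility. Each sequence of guesses is a *run*. A run is abandoned if it would use a set outside $\mathcal P'(V)$ as an SEC. We evaluate $\mathrm{DFJ}(G,\mathcal S)$ for the output $\mathcal S$ of each run and keep the best. It therefore suffices to exhibit one good run. Running times count arithmetic operations.

In the analysis, $S_1,\dots,S_k$ are unknown sets that attain the bound $T=\mathrm{DFJ}_k(G)$. A 2-factor is *cheap* if its cost is less than $T$. Thus every cheap 2-factor avoids some $S_i$, and we seek a small family that no cheap 2-factor crosses.

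**4.2.1. A polynomial-time algorithm.** By Theorem 1, we cannot hope to recover the sets $S_i$. Instead, we place one SEC inside each of their $2^k-1$ unions. For $k=2$, these SECs lie inside $S_1$, $S_2$, and $S_1\cup S_2$. Each is found as in Proposition 1. To disconnect the threshold graph, we force a few edges outside the union and impose the earlier SECs inside it.

`palg`$(G,k)$:

- guess a set $A$ of at most $k$ edges, and set $T\leftarrow\mu(A)$
- for each nonempty $D\subseteq[k]$, in order of increasing size, do
  1. let $\mathcal C_D$ consist of the sets $C_{D'}$ with $D'\subsetneq D$ that have been defined
  2. guess whether to skip $D$, in which case $C_D$ stays undefined
  3. guess a set $A_D$ of at most $k$ edges and a vertex $v_D$
  4. $H_D\leftarrow\{e\in E:\mu(A_D\cup\{e\},\mathcal C_D)<T\}$
  5. let $C_D$ be the vertex set of the component of $(V,H_D)$ that contains $v_D$
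- output the sets $C_D$ that have been defined

**THEOREM 2.** *For $k\ge1$, the algorithm `palg` runs in time $n^{O(k2^k)}$ and returns a family $\mathcal S\subseteq\mathcal P'(V)$ with*

$$|\mathcal S|\le2^k-1\qquad\text{and}\qquad\mathrm{DFJ}(G,\mathcal S)\ge\mathrm{DFJ}_k(G).$$

*Proof.* There are $n^{O(k2^k)}$ runs. By Section 2.1, each takes time $n^{O(2^k)}$, including the evaluation of its output. We now construct a good run.

Take a cheapest 2-factor that crosses all the $S_i$, and let $A$ consist of one of its edges from each $\delta(S_i)$. Then $\mu(A)=\mathrm{DFJ}_k(G)$, so $T$ is set correctly.

Fix a vertex $r$, and complement sets as needed so that no $S_i$ contains $r$. For $D\subseteq[k]$, put $X_D=\bigcup_{i\in D}S_i$. Call a 2-factor *$D$-anchored* if, for every $i\in[k]\setminus D$, it has an edge of $\delta(S_i)$ with both ends outside $X_D$. Such an edge is an *anchor*.

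We choose the guesses so that $C_D\subseteq X_D$ whenever $C_D$ is defined, and so that the following holds for every $D$.

$(P_D)$ No cheap $D$-anchored 2-factor crosses all the defined sets $C_{D'}$ with $D'\subseteq D$.

Statement $(P_\emptyset)$ holds because no cheap 2-factor crosses all the $S_i$. Every 2-factor is $[k]$-anchored, so $(P_{[k]})$ proves the theorem.

Let $D\ne\emptyset$, and suppose that all proper subsets of $D$ have been handled. Let $\mathcal F$ be the collection of cheap $D$-anchored 2-factors that cross $\mathcal C_D$. If $\mathcal F$ is empty, skip $D$, and $(P_D)$ holds. So suppose that $\mathcal F$ is nonempty.

*Claim: every $F\in\mathcal F$ avoids $X_D$.* Suppose that $F$ has an edge $\{u,v\}$ with $u\notin X_D$ and $v\in X_D$. Let $D'=\{i\in D:v\notin S_i\}$, which is a proper subset of $D$. Both $u$ and $v$ lie outside $X_{D'}$, and $\{u,v\}\in\delta(S_i)$ for every $i\in D\setminus D'$. The anchors for the indices outside $D$ also lie outside $X_{D'}$, because $X_{D'}\subseteq X_D$. So $F$ is $D'$-anchored. It is cheap and crosses $\mathcal C_D$, which contradicts $(P_{D'})$. This proves the claim.

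Choose $F^*\in\mathcal F$ to minimize $c(F^*[V\setminus X_D])$. Let $A_D$ consist of one anchor of $F^*$ for each $i\notin D$, and take any $v_D\in X_D$.

The edge set $H_D$ is the union of the cheap 2-factors that contain $A_D$ and cross $\mathcal C_D$. All of them belong to $\mathcal F$. By the claim, $H_D$ avoids $X_D$, and so $C_D\subseteq X_D$. Since $F^*\subseteq H_D$, every component has at least three vertices. Since also $r\notin C_D$, we have $C_D\in\mathcal P'(V)$.

It remains to show that every $F\in\mathcal F$ avoids $C_D$. By the claim, we may splice to get the 2-factor

$$F'=F[X_D]\cup F^*[V\setminus X_D].$$

It contains $A_D$, and the choice of $F^*$ gives $c(F')\le c(F)<T$. Each member of $\mathcal C_D$ lies inside $X_D$ and is crossed by an edge of $F$. Because $F$ avoids $X_D$, this edge belongs to $F[X_D]$. So $F'$ crosses $\mathcal C_D$.

Hence $F'\subseteq H_D$, and in particular $F[X_D]\subseteq H_D$. An edge of $F$ in $\delta(C_D)$ would belong to $F[X_D]$, and thus to $H_D$. This is impossible, since $C_D$ is a component of $(V,H_D)$. So $(P_D)$ holds. □

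If $k^*\le k$, then $\mathrm{DFJ}_k(G)=\mathrm{TSP}(G)$, and we obtain the following.

**COROLLARY 2.** *Fix $k\ge1$. On instances with $k^*\le k$, the value $\mathrm{TSP}(G)$ and a sufficient family of at most $2^k-1$ sets can be computed in polynomial time.*

If every 2-factor of cost exactly $\mathrm{TSP}(G)$ is a tour, then solving the final model also produces an optimal tour. Some such assumption is needed unless P = NP. Indeed, give cost zero to the edges of a Hamiltonian graph and cost one to its nonedges. Then $k^*=0$, but an optimal tour is a Hamiltonian cycle of the graph.

**4.2.2. Quadratically many SECs in quasi-polynomial time.** With more time, the number of SECs becomes polynomial in $k$.

**THEOREM 3.** *For $k\ge1$, one can find in time $n^{O(k2^k+k^5\log n)}$ a family $\mathcal S\subseteq\mathcal P'(V)$ with $|\mathcal S|\le3k^2$ and $\mathrm{DFJ}(G,\mathcal S)\ge\mathrm{DFJ}_k(G)$.*

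The plan is to divide $V$, for each $i$, into blocks that lie on one side of $S_i$. We then show that either a few blocks give the desired bound, or one of the sets $S_i$ can be recovered from a short list.

We run the algorithm for every value up to $k$, and we also evaluate the empty family. We may thus assume that no proper subfamily of $S_1,\dots,S_k$ attains $T$.

For $J\subseteq[k]$, let $f(J)=\mathrm{DFJ}(G,\{S_j:j\in J\})$, and let $B_J$ be a 2-factor that attains this value. Let $A_J\subseteq B_J$ consist of one edge from each $\delta(S_j)$ with $j\in J$. Then $f(J)=\mu(A_J)$. We guess all the sets $A_J$. This determines $f$ and $T=f([k])$, as well as the edge sets

$$H_i=\{e\in E:\mu(A_J\cup\{e\})<f(J\cup\{i\})\text{ for some }J\subseteq[k]\setminus\{i\}\}.$$

A 2-factor that contains $A_J$ and costs less than $f(J\cup\{i\})$ must avoid $S_i$. So $H_i$ avoids $S_i$. Call the vertex sets of the components of $(V,H_i)$ the *$i$-blocks*. Then $S_i$ is a union of $i$-blocks. By minimality, $H_i$ contains the 2-factor $B_{[k]\setminus\{i\}}$, so every $i$-block belongs to $\mathcal P'(V)$.

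**LEMMA 3 (Few components).** *For every cheap 2-factor $F$ there is an index $i$ such that $F$ avoids $S_i$, and the $i$-blocks crossed by $F$ lie in at most $2k-2$ components of $(V,H_i\cup F)$.*

*Proof.* Let $I=\{j:F\text{ crosses }S_j\}$. Then $I\ne[k]$ and $f(I)\le c(F)<T$. Add the missing indices to $I$ one at a time, and take the step at which $f$ increases most. This gives $J\supseteq I$ and $i\notin J$ with

$$d:=f(J\cup\{i\})-f(J)\ \ge\ \frac{T-f(I)}{k-|I|}\ >\ 0.$$

Since $i\notin I$, the 2-factor $F$ avoids $S_i$. Since $d>0$, we have $B_J\subseteq H_i$.

Choose one edge of $F$ from each $\delta(S_j)$ with $j\in I$. *Mark* a component of $(V,B_J\cup F)$ if it contains one of these edges or an edge of $A_J$. At most $|I|+|J|$ components are marked. For an unmarked component $W$, put

$$\Delta_W=c(F[W])-c(B_J[W]).$$

Splicing $F[W]$ into $B_J$ gives a 2-factor that contains $A_J$ and costs $f(J)+\Delta_W$. So $\Delta_W\ge0$, and $F[W]\subseteq H_i$ whenever $\Delta_W<d$.

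In the other direction, splice $B_J[W]$ into $F$ for all unmarked $W$. The result still crosses $S_j$ for every $j\in I$. Therefore

$$\sum_{W\text{ unmarked}}\Delta_W\ \le\ c(F)-f(I)\ <\ (k-|I|)\,d .$$

So at most $k-|I|-1$ unmarked components have $\Delta_W\ge d$.

The edges of $F\setminus H_i$ thus lie in at most $|J|+k-1\le2k-2$ components of $(V,B_J\cup F)$. Each of these is connected in $(V,H_i\cup F)$. An edge of $F$ that leaves an $i$-block is not in $H_i$, so every $i$-block crossed by $F$ meets one of them. □

We use three standard facts.

- Every finite game has an equilibrium in mixed strategies (Nash 1951).
- A binomial random variable with mean $\lambda$ is less than $\lambda/2$ with probability at most $e^{-\lambda/8}$ (the Chernoff bound).
- A set family *shatters* $Z$ if every subset of $Z$ is the intersection of $Z$ with a member. A family on $N$ elements that shatters no $K$-element set has at most $\sum_{s<K}\binom Ns$ members (Sauer 1972, Shelah 1972).

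*Proof of Theorem 3.* Put $K=3k$. A run maintains a set $R$ of indices $i$ for which $S_i$ has not yet been *recovered*. If there are fewer than $K$ $i$-blocks, we recover $S_i$ immediately by guessing a union of them. Initially, $R$ consists of all other indices.

A *sample* is a tuple $U=(U_i)_{i\in R}$ in which $U_i$ is a set of $K$ distinct $i$-blocks. Let $\mathcal S(U)$ consist of these blocks and the recovered sets. Then $|\mathcal S(U)|\le3k^2$. For every sample, compute a cheapest 2-factor $F_U$ that crosses $\mathcal S(U)$. If some $F_U$ has cost at least $T$, or if $R$ is empty, output $\mathcal S(U)$. When the guesses are correct, this family has bound at least $T$ in both cases.

Otherwise every $F_U$ is cheap, and we recover one more set as follows.

*Compatible subsets.* For $i\in R$, group the blocks of $U_i$ by the component of $(V,H_i\cup F_U)$ that contains them. Call a subset of $U_i$ *compatible with $U$* if there are at most $2k-2$ groups and the subset is a union of groups. At most $2^{2k-2}$ subsets of $U_i$ are compatible, and the algorithm can list them.

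Fix an index $i(U)$ as given by Lemma 3 for $F_U$. It belongs to $R$, because $F_U$ crosses the recovered sets. Let $\mathcal B_i$ be the set of $i$-blocks inside $S_i$. If $i=i(U)$, then $H_i\cup F_U$ avoids $S_i$, and $F_U$ crosses every block of $U_i$. Hence

$$\mathcal B_i\cap U_i\text{ is compatible with }U\text{ whenever }i=i(U).\tag{2}$$

*A good sequence of samples.* Consider the game in which each player $i\in R$ chooses $U_i$, and then player $i(U)$ pays one unit. In a mixed equilibrium, some player $i$ pays at least $1/k$ in expectation. This player cannot pay less by deviating.

For a set $Z$ of $K$ distinct $i$-blocks, let $U\langle Z\rangle$ be the sample $U$ with $U_i$ replaced by $Z$. If $U$ is drawn from the equilibrium, then for every $Z$ we have $i(U\langle Z\rangle)=i$ with probability at least $1/k$.

Draw $M=\lceil24k^2\ln n\rceil$ independent samples $U^1,\dots,U^M$ from the equilibrium. For fixed $Z$, the probability that $i(U^t\langle Z\rangle)=i$ for fewer than $M/(2k)$ values of $t$ is at most $e^{-M/(8k)}\le n^{-K}$. There are fewer than $n^K$ sets $Z$. So some sequence $U^1,\dots,U^M$ has at least $M/(2k)$ such values of $t$ for every $Z$. The algorithm guesses $i$ and this sequence.

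*A short list that contains $S_i$.* Call a subset of $Z$ *popular in $Z$* if it is compatible with $U^t\langle Z\rangle$ for at least $M/(2k)$ values of $t$. By (2), the set $\mathcal B_i\cap Z$ is popular in $Z$ for every $Z$. In any run, the number of subsets that are popular in $Z$ is at most

$$2k\cdot2^{2k-2}<2^K.\tag{3}$$

Order the $i$-blocks. Let $\mathcal L_j$ consist of those subsets $\mathcal B$ of the first $j$ blocks for which $\mathcal B\cap Z$ is popular in $Z$, for every $K$-element set $Z$ of these blocks. By (3), $\mathcal L_j$ shatters no $K$-element set, so $|\mathcal L_j|\le n^K$.

Each member of $\mathcal L_{j+1}$ restricts to a member of $\mathcal L_j$. We can therefore build these lists one after another in time $n^{O(K)}$. The last list contains $\mathcal B_i$. Guess this member, thereby recovering $S_i$. Remove $i$ from $R$, and repeat with new samples.

*Running time.* There are at most $n^{3k^2}$ samples, so each repetition has $n^{O(k^4\log n)}$ possible guesses. There are at most $k$ repetitions, and the initial guesses number $n^{O(k2^k)}$. Each run takes time $n^{O(k^2)}$. Multiplying these gives the stated bound. □

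For $k\ge8$ we have $3k^2<2^k-1$. For these $k$, an NP-hardness result matching Theorem 2 would put NP in quasi-polynomial time.

## 5. Conclusion

We asked whether the existence of a few sufficient SECs helps an algorithm that is not told which ones they are. A minimum family is NP-hard to find as soon as it has two members. Nevertheless, for fixed $k$, the bound of the best $k$ SECs can be matched in polynomial time with $2^k-1$ SECs. A constant bound on $k^*$ thus makes the optimal tour length easy to compute, however many subtours the relaxations have. The algorithms have large exponents, and we have not implemented them.

Unless P = NP, the polynomial-time answer to Question 2 is exactly one for $k=1$ and exactly three for $k=2$. For larger $k$ we have not determined it, and for $k=3$ it lies between four and seven. Can the $O(k^2)$ SECs of Theorem 3 be found in polynomial time? Are $O(k)$ enough? Does Theorem 1 hold for points in the Euclidean plane? Can $\mathrm{TSP}(G)$ be computed in time $g(k)\operatorname{poly}(n)$, for some function $g$, under the promise $k^*\le k$?
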